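# A Worst-Case Analysis of the Variances in Gaussian Turbo Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian densities, the fixed point of the turbo decoding algorithm (TDA) has the right means but the wrong variances. We determine how wrong they can be. A single variance can be off by any factor. Nevertheless, in every dimension and at every signal-to-noise ratio, the observations remove between 1/2 and 3/2 times as much total variance as the TDA reports. Both constants are optimal, and we find their counterparts for any number of observations. We also show that the variances approach their limit in a number of iterations that is only logarithmic in the signal-to-noise ratio, again with an optimal constant.

## 1 Introduction

An estimate is of limited use without some indication of its reliability. The turbo decoding algorithm [2] supplies both, since its output is a density. Rusmevichientong and Van Roy [10, 11] showed that, in the Gaussian case, its covariance matrices converge and its fixed point has the exact posterior mean. In their experiments, the errors in the variances were large and varied widely between instances. This raises a question: is there any limit to these errors that holds for all instances?

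The variance error has since been described in several ways. Weiss and Freeman [13] express it through correlations on a computation tree, and Malioutov, Johnson, and Willsky [8] through the walks that the algorithm omits. The bounds known to us require additional structure. Liu et al. [7] assume walk-summability, and Sui et al. [12] restrict the degrees and the signal-to-noise ratios. Both obtain errors that decay with the length of the shortest loop. The fixed point equations also describe free sums over the diagonal, whose accuracy for large randomly permuted matrices is studied in [1, 5].

Here we assume no such structure. Let the prior covariance be $I$, let $\Sigma$ be the posterior covariance, and let $V^*$ be the diagonal covariance reported by the TDA. Our central result implies that, for every set $N$ of coordinates,

$$\Big|\sum_{i\in N}(\Sigma_{ii}-V^*_{ii})\Big|\le \tfrac12\operatorname{tr}(I-V^*).$$

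We show that, up to closure, this is the only constraint between the reported and true average variances. We also show that the worst average absolute error is exactly $2/3$. For belief propagation with at most $\Delta$ observations per coordinate, $1/2$ becomes $1-1/\Delta$. In particular, whatever the graph, the algorithm reports at least half of the true reduction in total variance.

The same tools give a rate of convergence. The covariance recursion is known to converge geometrically, with a factor that depends on the instance [3]. At signal-to-noise ratio $s$, this factor can be as large as $1-O(s^{-1/2})$. We show that about $\log(1+s)/(2\epsilon)$ iterations nevertheless bring the variances of the TDA within $\epsilon$ of their limit on average.

Section 2 defines the recursion. Section 3 proves the bounds and constructs instances that attain them. Section 4 discusses their scope and some open issues.

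## 2 A Definition of the Covariance Recursion

Let $x\in\Re^n$ have density $p_0\sim N(0,I)$. Let $y_1,\dots,y_K$ be jointly Gaussian with $x$ and conditionally independent given $x$. We assume that the density $p_a^*$ of $x$ given $y_a$ has a nonsingular covariance $\Sigma_a$. Then $J_a\equiv\Sigma_a^{-1}-I$ is positive semidefinite, and the covariance of $x$ given all observations is

$$\Sigma=(I+J)^{-1},\qquad J\equiv\sum_a J_a .$$

We write $a\sim i$ if $(J_a)_{ii}>0$. Otherwise, row $i$ of $J_a$ vanishes. This relation defines a bipartite graph, the *factor graph*. We fix $\Delta\ge2$ such that each coordinate $i$ has at most $\Delta$ neighbors.

Following [10], let $\alpha$ normalize a function, and let $\pi$ replace a density by the product of its marginals. The algorithm updates product densities $q_a^{(k)}$ by

$$q_a^{(k+1)}=\alpha\left(\left(\pi\frac{p_a^*g_a}{p_0}\right)\frac{p_0}{g_a}\right),\qquad g_a=\alpha\Big(p_0\prod_{b\ne a}\frac{q_b^{(k)}}{p_0}\Big),$$

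and reports $\alpha\big(p_0\prod_a (q_a^{(k)}/p_0)\big)$. The case $K=\Delta=2$ is the TDA. The general case is belief propagation on the factor graph.

We order symmetric matrices in the semidefinite sense. We write $\delta(A)$ for the diagonal part of $A$, and $\mathcal S$ for the set of positive definite diagonal matrices. The entries of a diagonal matrix $X$ are denoted by $X_i$, and $\|X\|_1=\sum_i|X_i|$. For $H\ge0$ and $P\in\mathcal S$, let

$$\Phi(H,P)\equiv\big(\delta((P+H)^{-1})\big)^{-1}-P .$$

Suppose that $q_a^{(k)}$ is Gaussian with covariance $(I+D_a^{(k)})^{-1}$. Inverse covariances add when densities are multiplied, so

$$D_a^{(k+1)}=\Phi\big(J_a,P_a^{(k)}\big),\qquad P_a^{(k)}\equiv I+\sum_{b\ne a}D_b^{(k)}. \tag{1}$$

The reported covariance is

$$V^{(k)}=\Big(I+\sum_aD_a^{(k)}\Big)^{-1}.$$

A *run* is a solution of (1) started from diagonal matrices for which every $P_a^{(0)}$ lies in $\mathcal S$. For the TDA, this covers all Gaussian initial densities that factor. The means do not enter (1), so we need no assumption about their convergence.

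## 3 The Worst Case

Our analysis rests on the quantities

$$w_i(H,P)\equiv1-P_i\,[(P+H)^{-1}]_{ii}=\frac{\Phi_i(H,P)}{P_i+\Phi_i(H,P)}$$

and

$$W(H,P)\equiv\sum_iw_i(H,P)=\operatorname{tr}\big(H(P+H)^{-1}\big).$$

Thus $w_i$ is the fraction of the variance of $x_i$ that an observation $H$ removes when the prior covariance is $P^{-1}$. The total $W$ is the sum of $\lambda/(1+\lambda)$ over the eigenvalues $\lambda$ of $P^{-1/2}HP^{-1/2}$, so it is at most the rank of $H$.

### 3.1 Rate of Convergence

Let

$$C\equiv\frac14\sum_i\sum_{a\sim i}\log\Big(1+\sum_{b\ne a}(J_b)_{ii}\Big).$$

When $\Delta=2$, concavity of the logarithm gives $C\le\frac n2\log(1+s)$, where $s\equiv\operatorname{tr}(J)/2n$ is the average signal-to-noise ratio.

**Theorem 1** *All runs converge to a common fixed point $(D_a^*)$, with reported covariance $V^*$. For every run and every $k\ge1$,*

$$\|V^{(k+1)}-V^*\|_1\le C/k .$$

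*In particular, for the TDA,*

$$\frac1n\|V^{(k+1)}-V^*\|_1\le\frac{\log(1+s)}{2k}. \tag{2}$$

Convergence itself is known [10, 3], and the new part is the rate. The use of monotone runs follows [10]. Summing the errors along a monotone run is a device that Koehler [6] used for ferromagnetic Ising models.

#### 3.1.1 Preliminary Lemmas

The first lemma collects the properties of $\Phi$ and $W$ that we need. Part (d) is a case of Rotfel'd's trace inequality [9]. Parts (a) and (b) are analogous to the substitutes condition and the law of aggregate demand in matching markets [4].

**Lemma 1**
(a) *$0\le\Phi(H,P)\le\delta(H)$, and $\Phi(H,P)$ is nondecreasing in $P$.*
(b) *$W(H,P)$ is nonincreasing in $P$.*
(c) *Each $w_i(H,P)$ is nondecreasing in $H$.*
(d) *$W(J,P)\le\sum_aW(J_a,P)$.*

*Proof:* For positive definite $A$, the minimum of $z^TAz$ subject to $z_i=1$ is $1/(A^{-1})_{ii}$. Hence

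$$\Phi_i(H,P)=\min_{z:\,z_i=1}\Big(z^THz+\sum_{j\ne i}P_jz_j^2\Big), \tag{3}$$

which gives (a). Parts (b) and (c) hold because inversion reverses the semidefinite order. For the same reason,

$$W(J,P)=\sum_a\operatorname{tr}\big(J_a(P+J)^{-1}\big)\le\sum_a\operatorname{tr}\big(J_a(P+J_a)^{-1}\big). \qquad ∎$$

Let $\underline D_a^{(k)}$ be the run started from $0$, and let $\overline D_a^{(k)}$ be the run started from $\delta(J_a)$. We denote the associated matrices in (1) by $\underline P_a^{(k)}$ and $\overline P_a^{(k)}$, and the reported covariances by $V_+^{(k)}$ and $V_-^{(k)}$, respectively.

**Lemma 2** *The sequence $\underline D_a^{(k)}$ is nondecreasing, and $\overline D_a^{(k)}$ is nonincreasing. Every run satisfies $\underline D_a^{(k)}\le D_a^{(k+1)}\le\overline D_a^{(k)}$ for $k\ge0$.*

*Proof:* By Lemma 1(a), every run satisfies $0\le D_a^{(1)}\le\delta(J_a)$, and the recursion preserves order. All three claims follow by induction. ∎

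The next lemma compares the reported reduction in variance with the totals $W$.

**Lemma 3** *Along any run,*

$$\Big|\operatorname{tr}(I-V^{(k+1)})-\sum_aW(J_a,P_a^{(k)})\Big|\le\frac14\sum_i\sum_{a\sim i}\left|\log\frac{P_{ai}^{(k+1)}}{P_{ai}^{(k)}}\right| .$$

*Proof:* The two terms on the left are, respectively,

$$\sum_{i,a}\frac{D_{ai}^{(k+1)}}{D_{ai}^{(k+1)}+P_{ai}^{(k+1)}}\qquad\text{and}\qquad\sum_{i,a}\frac{D_{ai}^{(k+1)}}{D_{ai}^{(k+1)}+P_{ai}^{(k)}} .$$

By Lemma 1(a), only pairs with $a\sim i$ contribute. For any $d\ge0$, the derivative of $t\mapsto d/(d+e^t)$ has absolute value at most $1/4$. ∎

#### 3.1.2 Proof of Theorem 1

*Proof:* Let

$$\gamma_k=\operatorname{tr}\big(V_+^{(k)}-V_-^{(k)}\big),\qquad L_k=\frac14\sum_i\sum_{a\sim i}\log\frac{\overline P_{ai}^{(k)}}{\underline P_{ai}^{(k)}} .$$

By Lemma 2, both sequences are nonnegative and nonincreasing. Also, $L_0=C$. Lemma 1(b) gives $W(J_a,\overline P_a^{(k)})\le W(J_a,\underline P_a^{(k)})$. Applying Lemma 3 to each of the two monotone runs, we obtain

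$$\gamma_{k+1}=\operatorname{tr}\big(I-V_-^{(k+1)}\big)-\operatorname{tr}\big(I-V_+^{(k+1)}\big)\le L_k-L_{k+1}.$$

Therefore

$$k\gamma_k\le\gamma_1+\dots+\gamma_k\le C. \tag{4}$$

The two monotone runs are bounded, so they converge, and their limits are fixed points by continuity. By (4), these limits have the same sum $\sum_aD_a$. Since they are ordered, they coincide. By Lemma 2, every run has this limit, and both $V^{(k+1)}$ and $V^*$ lie between $V_-^{(k)}$ and $V_+^{(k)}$. The bound now follows from (4). ∎

### 3.2 Error at the Fixed Point

Let $P_a^*=I+\sum_{b\ne a}D_b^*$. Since $P_{ai}^*+D_{ai}^*=1/V_i^*$, we have $w_i(J_a,P_a^*)=D_{ai}^*V_i^*$, and so

$$\sum_aW(J_a,P_a^*)=\operatorname{tr}(I-V^*). \tag{5}$$

For each coordinate $i$, choose an index $a(i)$ that maximizes $D_{ai}^*$, and define

$$d_i\equiv\sum_{a\ne a(i)}D_{ai}^*,\qquad B\equiv\sum_i\sum_{a\ne a(i)}\frac{D_{ai}^*}{1+d_i+D_{ai}^*},\qquad c\equiv1-\frac1\Delta .$$

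For the TDA, $d_i=\min(D_{1i}^*,D_{2i}^*)$ and $B=\sum_id_i/(1+2d_i)$. The number $B$ can be read off from the limiting densities. It measures the extent to which different observations are credited with information about the same coordinate. We can now state our central result, in which $t_+=\max(t,0)$.

**Theorem 2** *For every instance,*

$$\max\Big\{\sum_i(V_i^*-\Sigma_{ii})_+,\ \sum_i(\Sigma_{ii}-V_i^*)_+\Big\}\le B\le c\operatorname{tr}(I-V^*).$$

*In particular,*

$$\frac1\Delta\operatorname{tr}(I-V^*)\le\operatorname{tr}(I-\Sigma)\le\Big(2-\frac1\Delta\Big)\operatorname{tr}(I-V^*). \tag{6}$$

A direct application of Lemma 1 at $P=I$ gives the lower bound in (6), but only the constant $\Delta$ in the upper bound. We will instead compare both $V^*$ and $\Sigma$ with the exact posterior covariance under a stronger prior, which is chosen using the fixed point. Let

$$\Theta\equiv I+\operatorname{diag}(d_1,\dots,d_n),\qquad G\equiv(\Theta+J)^{-1}.$$

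Since $\Theta_i=\min_aP_{ai}^*$, we have $I\le\Theta\le P_a^*$ for every $a$.

**Lemma 4**

$$\sum_i\Theta_i(V_i^*-G_{ii})_+\le B,\qquad\sum_i\Theta_i(G_{ii}-V_i^*)_+\le B-\sum_id_iV_i^* .$$

*Proof:* We compare three numbers at each coordinate:

$$\ell_i=w_i(J_{a(i)},\Theta),\qquad t_i=w_i(J,\Theta)=1-\Theta_iG_{ii},\qquad r_i=1-\Theta_iV_i^* .$$

Since $\Theta\le P_a^*$, Lemma 1(a) gives $\Phi(J_a,\Theta)\le D_a^*$, and therefore

$$w_i(J_a,\Theta)\le\frac{D_{ai}^*}{\Theta_i+D_{ai}^*}. \tag{7}$$

For $a=a(i)$, the right side equals $r_i$, so $\ell_i\le r_i$. Lemma 1(c) gives $\ell_i\le t_i$. Using (7) for the remaining indices, we find

$$\sum_aW(J_a,\Theta)\le\sum_i\ell_i+B .$$

The left side has two lower bounds. By Lemma 1(d), it is at least $\sum_it_i$. By Lemma 1(b) and (5), it is at least $\operatorname{tr}(I-V^*)=\sum_i(r_i+d_iV_i^*)$. Hence

$$\sum_i(t_i-\ell_i)\le B,\qquad\sum_i(r_i-\ell_i)\le B-\sum_id_iV_i^* .$$

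Because $\ell_i\le\min(r_i,t_i)$, we have $(t_i-r_i)_+\le t_i-\ell_i$ and $(r_i-t_i)_+\le r_i-\ell_i$. Finally, $t_i-r_i=\Theta_i(V_i^*-G_{ii})$. ∎

*Proof of Theorem 2:* Since $\Sigma\ge G$ and $\Theta\ge I$, the first inequality of Lemma 4 gives $\sum_i(V_i^*-\Sigma_{ii})_+\le B$.

For errors of the opposite sign, we use $\Sigma^{-1}\ge I$ and $\Sigma-G\ge0$ to obtain

$$\operatorname{tr}(\Sigma-G)\le\operatorname{tr}\big(\Sigma^{-1}(\Sigma-G)\big)=\operatorname{tr}\big((G^{-1}-\Sigma^{-1})G\big)=\sum_id_iG_{ii}.$$

The second inequality of Lemma 4 then gives

$$\begin{aligned}\sum_i(\Sigma_{ii}-V_i^*)_+&\le\sum_i(G_{ii}-V_i^*)_++\sum_id_iG_{ii}\\&\le\sum_i\Theta_i(G_{ii}-V_i^*)_++\sum_id_iV_i^*\le B .\end{aligned}$$

It remains to bound $B$. Coordinate $i$ contributes at most $\Delta-1$ nonzero terms. By concavity of $z\mapsto z/(1+d_i+z)$, their sum is at most

$$\frac{d_i}{1+d_i+d_i/(\Delta-1)}=c\,\frac{d_i/c}{1+d_i/c}.$$

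The largest of the $D_{ai}^*$ is at least $d_i/(\Delta-1)$, so $d_i/c\le\sum_aD_{ai}^*$. The contribution is therefore at most $c(1-V_i^*)$. ∎

When the factor graph has no short loops, (4) gives a second bound on the error. The comparison with two extreme runs is as in [12], but we need no restriction on the strength of the observations.

**Corollary 1** *If $k\ge1$ and the factor graph has no cycle of length at most $4k+2$, then $\|\delta(\Sigma)-V^*\|_1\le C/k$.*

*Proof:* Fix $i$. The vertices within distance $2k+1$ of $i$ induce a tree. Discarding the observations at distance greater than $2k$ cannot decrease the conditional variance of $x_i$. In the remaining tree, eliminating variables from the leaves by (3) performs $k$ steps of (1) from $0$. Thus $\Sigma_{ii}\le(V_+^{(k)})_i$.

Revealing the coordinates at distance greater than $2k$ cannot increase the conditional variance. It leaves the same tree, except that each observation $b$ at distance $2k+1$ adds $(J_b)_{jj}$ to the inverse prior variance of its parent $j$. Elimination now performs $k$ steps from the matrices $\delta(J_b)$. Thus $\Sigma_{ii}\ge(V_-^{(k)})_i$. The same bounds hold for $V_i^*$, and (4) completes the proof. ∎

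For the TDA with block-diagonal $J_1$ and $J_2$, each block may be treated as a separate observation without changing $V^*$. If the resulting graph meets the hypothesis, the average error is at most $\log(1+s)/2k$, whatever the block sizes.

### 3.3 Extremal Instances

We first show that Theorem 2 is sharp in both directions.

**Theorem 3** *Consider all instances, of all dimensions, with a given $\Delta$.*
(a) *The closure of the set of pairs $\big(\frac1n\operatorname{tr}V^*,\frac1n\operatorname{tr}\Sigma\big)$ is the quadrilateral with vertices*

$$(0,0),\qquad\Big(\frac c{1+c},\,0\Big),\qquad(1,1),\qquad(0,c).$$

(b) *The supremum of $\frac1n\|\delta(\Sigma)-V^*\|_1$ is $2c/(1+c)$.*

*Both statements remain true under the restriction $K=\Delta$. For the TDA, the two nontrivial vertices are $(1/3,0)$ and $(0,1/2)$, and the supremum is $2/3$.*

*Proof:* The quadrilateral is the set of nonnegative pairs $(v,e)$ with $|e-v|\le c(1-v)$, so it contains all the pairs by Theorem 2. Let $R=\operatorname{tr}(I-V^*)$. Since $\sum_i(V_i^*-\Sigma_{ii})_+\le n-R$, Theorem 2 also gives

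$$\|\delta(\Sigma)-V^*\|_1\le cR+\min(cR,\,n-R)\le\frac{2cn}{1+c}.$$

For the converse, let $K=\Delta$. Direct sums of instances produce weighted averages of pairs, so for (a) it suffices to approach the four vertices. The choice $J_a=\sigma I$ gives $(1,1)$ at $\sigma=0$ and $(0,0)$ as $\sigma\to\infty$.

One family of instances settles the rest. Write $x=(u,z)$ with $u\in\Re^K$ and $z\in\Re^m$, where $m\in\{0,K-1\}$. Let $\epsilon_K\in\Re^m$ be the vector of ones. For $a<K$, let $\epsilon_a$ be $\epsilon_K$ with its $a$th entry negated. (If $m=0$, these vectors are absent.) Let $E$ be the projection onto the $u$ coordinates. For $\sigma\ge1$ and $t\in\{0,\sigma\}$, set

$$h_a=(\sigma^2,\dots,\sigma^2,\ \sigma\epsilon_a),\qquad J_a=h_ah_a^T+\frac tKE .$$

We first find the limit of $V^*$ as $\sigma\to\infty$. For diagonal $X\ge0$, formula (3) gives

$$\Phi(hh^T+X,P)=X+\Phi(hh^T,P+X),\qquad\Phi_i(hh^T,P)=\frac{h_i^2}{1+\sum_{j\ne i}h_j^2/P_j}.$$

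The signs in $h_a$ do not appear. By symmetry of the run started from $0$, all the $D_a^*$ are equal, with a common entry $t/K+\phi$ on the $u$ coordinates and a common entry $\phi'$ on the $z$ coordinates. Let

$$\tau=1+t+(K-1)\phi,\qquad\tau'=1+(K-1)\phi',\qquad Q=\tau E+\tau'(I-E),$$

where $\phi'=0$ if $m=0$. Then $\phi$ and $\phi'$ are the entries of $\Phi(h_ah_a^T,Q)$. The equation for $\phi$ reads

$$\frac{1+t}{\phi\tau}=\frac1\phi-\frac{K-1}\tau=\frac1{\sigma^4}+\frac m{\sigma^2\tau'}\le\frac K{\sigma^2}.$$

With $\xi=\phi/(1+t)$, this says that $\xi(1+(K-1)\xi)\ge\sigma^2/(K(1+t))$. Hence $\xi\to\infty$. Since $h_ah_a^T$ has rank one,

$$1\ge W(h_ah_a^T,Q)=\frac{K\xi}{1+K\xi}+\frac{m\phi'}{1+K\phi'},$$

and so $\phi'\to0$. Thus the reported variances tend to $0$ on the $u$ coordinates and to $1$ on the $z$ coordinates.

Now consider the true variances. Since $\Sigma^{-1}\ge h_ah_a^T$, we have $h_a^T\Sigma h_a\le1$. When $m=K-1$, the identity $z_a=(h_K-h_a)^Tx/2\sigma$ shows that each $z_a$ has posterior variance at most $\sigma^{-2}$. If $t=\sigma$, each $u_j$ has posterior variance at most $1/(1+\sigma)$. If $t=0$, then $J$ vanishes on the subspace $\{z=0,\ \sum_ju_j=0\}$, so the posterior variances of the $u_j$ sum to at least $K-1$.

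It follows that $(m,t)=(K-1,\sigma)$ approaches the vertex $\big(\frac{K-1}{2K-1},0\big)=\big(\frac c{1+c},0\big)$. The choice $(m,t)=(0,0)$ approaches $(0,c)$, since the pairs cannot leave the quadrilateral. Finally, $(m,t)=(K-1,0)$ has average absolute error at least $\frac{2(K-1)}{2K-1}-o(1)$, which proves (b). ∎

The rate in Theorem 1 is sharp as well.

**Theorem 4** *The right side of (2) cannot be multiplied by any constant less than one, even for runs started from the prior.*

*Proof:* Fix an odd $r\ge3$ and let $n=2r$. On the first $n-1$ coordinates, let $\Pi$ be the real circulant projection onto the Fourier modes $\pm1,\dots,\pm(r-1)/2$. Extend it by zero to the last coordinate. For large $\sigma$, let $M=\log\sigma$ and

$$h=\Big(\tfrac1{\sqrt{n-1}},\dots,\tfrac1{\sqrt{n-1}},\ \sqrt{M/\sigma}\Big),\qquad J_1=J_2=\sigma(\Pi+hh^T).$$

Start from $D_a^{(0)}=0$. By symmetry, $P_1^{(k)}=P_2^{(k)}$, and the first $n-1$ entries have a common value $\tau_k$. Since $J_a$ has rank $r$,

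$$(2r-1)\frac{\tau_{k+1}-1}{\tau_{k+1}-1+\tau_k}\le W(J_a,P_a^{(k)})\le r .$$

Thus $\tau_{k+1}\le1+\frac r{r-1}\tau_k$. As $\tau_0=1$, induction gives

$$\tau_k+r-1\le r\Big(\frac r{r-1}\Big)^k\le re^{k/(r-1)} .$$

Let $\nu_k=\tau_k/(\sigma+\tau_k)$. By (3), $D_{an}^{(k+1)}=M\nu_k$, so $V_n^{(k+1)}=1/(1+2M\nu_k)$. Choose $k=\lfloor(r-1)\log(\sigma/M^2)\rfloor$. Then $\nu_k\le r/M^2$, and $V_n^{(k+1)}\to1$ as $\sigma\to\infty$.

Let $\tau$ and $\nu$ be the values at the fixed point. The $r$ nonzero eigenvalues of $(P_a^*)^{-1/2}J_a(P_a^*)^{-1/2}$ are at least $\sigma/\tau$, so $W(J_a,P_a^*)\ge r(1-\nu)$. By (5), $\operatorname{tr}V^*\le2r\nu$. Hence

$$V_n^*\le\min\Big(2r\nu,\ \frac1{2M\nu}\Big)\le\sqrt{r/M}\to0 .$$

For our choice of $k$, therefore, $\|V^{(k+1)}-V^*\|_1\ge1-o(1)$. On the other hand, $s=(r\sigma+M)/2r$, so $n\log(1+s)/2k\to r/(r-1)$. Taking $r$ large proves the claim. ∎

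## 4 Discussion and Open Issues

The worst case for the TDA already occurs in three dimensions. The two observations are

$$y_{1,2}=\sigma^2(u_1+u_2)\mp\sigma z+\text{unit noise}.$$

Their difference reveals $z$, and they say nothing about $u_1-u_2$. The covariance recursion cannot see signs, so it treats them as two generic equations. It reports that $u_1$ and $u_2$ are known and that $z$ is not.

The two kinds of error behave differently as the number of observations grows. By (6), the algorithm can overstate the total reduction in variance by a factor approaching $\Delta$, but it can never understate it by a factor of two or more.

For the TDA, no smaller continuous function of $d_i$ can replace $d_i/(1+2d_i)$ in $B$. To see this, let $J_1=J_2=\sigma\Pi$, where $\Pi$ is a projection with constant diagonal $\beta<1/2$. Circulant projections supply a dense set of such $\beta$. The fixed point is $D_a^*=dI$, where $d/(1+2d)=\beta\sigma/(\sigma+1+d)$. As $\sigma\to\infty$, both $d/(1+2d)$ and $\Sigma_{ii}-V_i^*$ tend to $\beta$. Still, $B$ is only a worst-case guarantee. It can be large when the algorithm is exact, for example when $J_1$ and $J_2$ are diagonal.

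Two questions remain open. First, the logarithm of the signal-to-noise ratio is necessary in Theorem 1, but we do not know whether it is necessary in Corollary 1. Second, our choice of $\Theta$ uses the ordering of the scalars $D_{ai}^*$. We do not know whether the constant $2-1/\Delta$ survives when the coordinates are vectors and $\pi$ retains block marginals.
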